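# Player-wise non-monotone stepsizes give an optimal last extragradient iterate for zero-sum equilibrium problems with a bounded strategy set

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study the equilibrium problem of a convex-concave function in Hilbert spaces, under a Lipschitz-type condition and with one of the two strategy sets bounded. We prove that the last iterate of the proximal extragradient algorithm has residual $O(1/N)$ when each player uses its own stepsize. This order is optimal, and it is reached without averaging, anchoring, momentum or restarts. The schedule is fixed in advance from $N$ and the Lipschitz-type constant. The product of the two stepsizes is constant, while their ratio first rises and then falls back. A geometric schedule with explicit constants loses one logarithm. If the payoff is affine in the bounded variable and has a Lipschitz gradient, all subproblems are projections. With equal stepsizes, or with both sets unbounded, no predetermined schedule whose products stay below the usual threshold improves on the order $N^{-1/2}$.

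*Keywords:* equilibrium problem; saddle point; extragradient algorithm; non-monotone stepsize; last iterate; variational inequality

*MSC 2020:* 65K10, 65K15, 90C25, 90C33, 90C47

## 1. Introduction

Let $U$ and $V$ be nonempty closed convex subsets of two real Hilbert spaces. Put $C=U\times V$ and write its points as $z=(u,v)$. For a bifunction $f\colon C\times C\to\mathbb R$ vanishing on the diagonal, the equilibrium problem [3] asks for $z^*\in C$ with

$$f(z^*,y)\geqslant0\quad\forall\,y\in C. \tag{1.1}$$

Its solution set is written $\mathrm{EP}(f)$. Our subject is the zero-sum case

$$f(z,z')=\Phi(u',v)-\Phi(u,v'), \tag{1.2}$$

where $\Phi$ is convex in $u$ and concave in $v$. The solutions are then the saddle points of $\Phi$. Matrix games, Lagrangian duality and finite minimax problems are of this form.

The standard method is Korpelevich's extragradient algorithm [7], which Tran et al. [15] carried over to (1.1):

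$$\tilde z_k=\operatorname{prox}_{\lambda f(z_{k-1},\cdot)}(z_{k-1}),\qquad z_k=\operatorname{prox}_{\lambda f(\tilde z_k,\cdot)}(z_{k-1}). \tag{1.3}$$

Building on Malitsky's golden ratio algorithm [8], Yin, Liu and Yang [18] studied the iteration

$$x_n=(1-\delta_n)y_n+\delta_nx_{n-1},\qquad y_{n+1}=\operatorname{prox}_{\lambda_nf(y_n,\cdot)}(x_n), \tag{1.4}$$

with a variable weight $\delta_n\leqslant1$ and stepsizes that are allowed to increase. Scheme (1.3) is the member of this family in which $\delta_n$ alternates between $0$ and $1$. In [18] the increases are summable, so the stepsizes converge. Their non-monotonicity helps in experiments, but it is not shown to improve a rate. This raises the question whether non-monotone stepsizes alone can improve the order of convergence on nonlinear problems.

For monotone Lipschitz variational inequalities, the last extragradient iterate has residual $O(N^{-1/2})$, and this is sharp for constant stepsizes [4], [6]. The adaptive rule of [13] gives $o(N^{-1/2})$. The order $1/N$ for the duality gap is the best possible for deterministic first-order methods [11]. It has been reached by changing the algorithm, through averaging [10], anchoring [19] or extrapolation [16].

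Stepsize schedules are known to accelerate convex minimization [1]. For saddle problems, Shugart and Altschuler [14] obtained optimal rates on unconstrained bilinear problems with asymmetric, partly negative stepsizes. Wu, Zheng, Cai and Luo [17] brought the extragradient method close to the optimal rate on unconstrained biaffine problems. They name the extension to convex-concave problems or monotone variational inequalities as the most important question left open.

We give a positive answer for convex-concave problems when $U$ is bounded and the players may use different stepsizes. Suppose that (1.2) satisfies the Lipschitz-type condition and that a saddle point $(u^*,v^*)$ exists. We run (1.3) with stepsize $\lambda/b_k$ for $u$ and $\lambda b_k$ for $v$, where $b_k$ falls from $1$ and then returns to $1$ along a schedule depending only on $N$. Theorem 3.2 shows that the residual of $z_N$ is

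$$O\Big(\frac{L\,(\operatorname{diam}U+\|v_0-v^*\|)}{N}\Big),$$

where $L$ is the Lipschitz-type constant. The function $\Phi$ need not be differentiable. The step in $u$ is a proximal step for $\Phi$, as in (1.3). It becomes a projected gradient step when $\Phi$ is affine in $u$.

The slow convergence of (1.3) comes from an oscillation between the players. As $b_k$ falls, this oscillation is pushed into the variable $u$, where the bounded set $U$ cuts it off. As $b_k$ returns to $1$, a weighted squared residual, corrected by a multiple of the payoff, is almost non-increasing. Thus the oscillation does not come back.

Three ingredients have precedents. The moving comparison point in Lemma 3.2 adapts the last-iterate analysis of subgradient methods in [12], [20]. For a constant ratio of stepsizes, Lemma 3.3 reduces to residual monotonicity of the kind found in [4]. Stepsizes with constant product and monotone ratio were used in [5] under strong convexity.

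Section 2 collects the tools. Section 3 contains the algorithm and the two rate theorems. Section 4 treats variational inequalities, and Section 5 gives an application and the lower bounds.

## 2. Preliminaries

**Definition 2.1** ([9]). A bifunction $f$ satisfies the *Lipschitz-type condition* with constants $c_1,c_2>0$ if, for all $x,y,z\in C$,
$$f(x,z)-f(x,y)-f(y,z)\leqslant c_1\|x-y\|^2+c_2\|y-z\|^2 .$$

**Definition 2.2.** The *residual* of $z\in C$ is
$$\operatorname{res}(z)=\inf\{\|r\|\colon\ f(z,y)\geqslant\langle r,y-z\rangle\ \ \forall\,y\in C\}.$$

*Remark 2.1.* For (1.2) with $C$ bounded, the duality gap of $z$ is at most $\operatorname{diam}(C)\operatorname{res}(z)$. By Lemma 2.1 below, the natural residual $\|z-\operatorname{prox}_{f(z,\cdot)}(z)\|$ used in [18] is at most $\operatorname{res}(z)$.

In the next two lemmas, $\chi$ is a real convex lower semicontinuous function on a nonempty closed convex set $S$.

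**Lemma 2.1** ([2]). *For $\lambda>0$, the function $J=\chi+\|\cdot-x\|^2/(2\lambda)$ has a unique minimizer $p$ on $S$. For all $y\in S$,*
$$\chi(y)-\chi(p)\geqslant\lambda^{-1}\langle x-p,y-p\rangle,\qquad\text{equivalently}\qquad J(y)\geqslant J(p)+\frac{\|y-p\|^2}{2\lambda}.$$

**Lemma 2.2.** *If $p\in S$ and $\chi(y)-\chi(p)\geqslant\langle a,y-p\rangle-\varepsilon\|y-p\|$ on $S$, then there is $e$ with $\|e\|\leqslant\varepsilon$ and $\chi(y)-\chi(p)\geqslant\langle a+e,y-p\rangle$ on $S$.*

*Proof.* The point $p$ minimizes $\chi-\langle a,\cdot\rangle+\varepsilon\|\cdot-p\|$ on $S$. Apply the subdifferential sum rule [2, Chapter 16]. □

**Lemma 2.3.** *If (1.2) satisfies the Lipschitz-type condition, then, with $L=2\sqrt{c_1c_2}$,*
$$|\Phi(u',v)-\Phi(u,v)-\Phi(u',v')+\Phi(u,v')|\leqslant L\|u-u'\|\,\|v-v'\|.$$

*Proof.* Denote the mixed difference by $\Delta$. Definition 2.1 at the points $(u,v)$, $(u,v')$, $(u',v')$ gives $\Delta\leqslant c_1\|v-v'\|^2+c_2\|u-u'\|^2$. Divide $[u,u']$ into $i$ and $[v,v']$ into $j$ equal parts, and add this estimate over the $ij$ rectangles. We obtain
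$$\Delta\leqslant c_1\frac ij\|v-v'\|^2+c_2\frac ji\|u-u'\|^2.$$
Take the infimum over $i/j$. Exchanging $u$ and $u'$ changes the sign of $\Delta$. □

We also use the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$.

## 3. Main part

To cover (1.2) and its linearization together, we work under the following conditions.

**(A1)** $\Phi\colon C\to\mathbb R$ is convex and lower semicontinuous in $u$, and concave and upper semicontinuous in $v$.

**(A2)** $f(z,z')=f_1(z,u')+f_2(z,v')$, where $f_1(z,\cdot)$ and $f_2(z,\cdot)$ are convex and lower semicontinuous, $f_1(z,u)=f_2(z,v)=0$, and
$$f_1(z,u')\leqslant\Phi(u',v)-\Phi(z),\qquad f_2(z,v')\leqslant\Phi(z)-\Phi(u,v').$$

**(A3)** There is $L>0$ such that, for all $z,\bar z\in C$, the function $f_1(z,\cdot)-f_1(\bar z,\cdot)$ is $L\|v-\bar v\|$-Lipschitz on $U$, and $f_2(z,\cdot)-f_2(\bar z,\cdot)$ is $L\|z-\bar z\|$-Lipschitz on $V$.

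**(A4)** $\operatorname{diam}U\leqslant D<\infty$ and $\mathrm{EP}(f)\neq\emptyset$.

*Remark 3.1.* Under (A1), the bifunction (1.2) satisfies (A2) with equalities. By Lemma 2.3, it satisfies (A3) whenever it satisfies the Lipschitz-type condition.

**Algorithm 3.1.**

*Step 0.* Take $z_0\in C$, an even number $N=2M\geqslant2$, and numbers $t_1,\dots,t_{M+1}$ with
$$0<t_k\leqslant t_{k+1}\leqslant\min\{1/10,\ t_k(1+t_k/10)\}. \tag{3.1}$$
Put $b_0=1$, $b_k=(1-t_k)b_{k-1}$ for $1\leqslant k\leqslant M$, and $b_k=b_{N-k}$ for $M<k\leqslant N$. Put $\lambda=1/(3L)$, $\alpha_k=\lambda/b_k$, $\beta_k=\lambda b_k$ and $k=1$.

*Step 1.* Compute $\tilde z_k=(\tilde u_k,\tilde v_k)$ from
$$\tilde u_k=\operatorname{prox}_{\alpha_kf_1(z_{k-1},\cdot)}(u_{k-1}),\qquad\tilde v_k=\operatorname{prox}_{\beta_kf_2(z_{k-1},\cdot)}(v_{k-1}).$$

*Step 2.* Compute $z_k=(u_k,v_k)$ from
$$u_k=\operatorname{prox}_{\alpha_kf_1(\tilde z_k,\cdot)}(u_{k-1}),\qquad v_k=\operatorname{prox}_{\beta_kf_2(\tilde z_k,\cdot)}(v_{k-1}).$$
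If $k=N$, output $z_N$. Otherwise increase $k$ by one and go to Step 1.

The proximal maps are taken over $U$ and $V$, respectively. The number $t_{M+1}$ appears only in the analysis.

Fix $z^*\in\mathrm{EP}(f)$. By (A2), it is a saddle point of $\Phi$. Write
$$\Phi^*=\Phi(z^*),\qquad R^2=D^2+\|v_0-v^*\|^2,\qquad d(v)=\inf_{u\in U}\Phi(u,v).$$
The function $d$ is finite, and $d\leqslant\Phi^*=d(v^*)$.

Multiplying $f$ and $\Phi$ by $\lambda$, and dividing the stepsizes by $\lambda$, preserves the iterates and multiplies the residual by $\lambda$. **In the lemmas and proofs of this section we therefore take $\lambda=1$ and $L=1/3$.** We use the norm $\|z\|_k^2=b_k\|u\|^2+b_k^{-1}\|v\|^2$ and its inner product $\langle\cdot,\cdot\rangle_k$. Since $b_k\leqslant1$,
$$b_k^{-1}\|v\|^2+b_k\|z\|^2\leqslant2\|z\|_k^2. \tag{3.2}$$

**Lemma 3.1.** *For $1\leqslant k\leqslant N$ and $y\in C$,*
$$f(\tilde z_k,y)\geqslant\tfrac12\|z_k-y\|_k^2-\tfrac12\|z_{k-1}-y\|_k^2+\tfrac14\|\tilde z_k-z_{k-1}\|_k^2+\tfrac14\|z_k-\tilde z_k\|_k^2. \tag{3.3}$$
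*Moreover, there are vectors $g_k=b_k(u_{k-1}-u_k)+e_k'$ and $h_k=b_k^{-1}(v_{k-1}-v_k)+e_k''$ such that*
$$f_1(z_k,u)\geqslant\langle g_k,u-u_k\rangle,\qquad f_2(z_k,v)\geqslant\langle h_k,v-v_k\rangle\qquad\forall\,(u,v)\in C, \tag{3.4}$$
$$b_k^{-1}\|e_k'\|^2+b_k\|e_k''\|^2\leqslant\tfrac29\|z_k-\tilde z_k\|_k^2, \tag{3.5}$$
$$\|e_k''\|\leqslant R,\qquad\|g_k\|\leqslant\tfrac43b_kR,\qquad\|v_k-v^*\|\leqslant\sqrt2R. \tag{3.6}$$

*Proof.* Lemma 2.1, applied to each player, gives
$$f(\tilde z_k,y)-f(\tilde z_k,z_k)\geqslant\langle z_{k-1}-z_k,y-z_k\rangle_k,$$
$$f(z_{k-1},z_k)-f(z_{k-1},\tilde z_k)\geqslant\langle z_{k-1}-\tilde z_k,z_k-\tilde z_k\rangle_k.$$
By (A3), (3.2) and the Cauchy–Schwarz inequality,
$$f(z_{k-1},z_k)-f(z_{k-1},\tilde z_k)-f(\tilde z_k,z_k)\leqslant\tfrac{\sqrt2}3\|\tilde z_k-z_{k-1}\|_k\|z_k-\tilde z_k\|_k.$$
Combining these three inequalities and expanding the inner products proves (3.3).

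Lemma 2.1 and (A3) also give
$$f_1(z_k,u)\geqslant b_k\langle u_{k-1}-u_k,u-u_k\rangle-\tfrac13\|v_k-\tilde v_k\|\,\|u-u_k\|,$$
and an analogous inequality for $f_2$. Lemma 2.2 now yields (3.4) with
$$\|e_k'\|\leqslant\tfrac13\|v_k-\tilde v_k\|,\qquad\|e_k''\|\leqslant\tfrac13\|z_k-\tilde z_k\|.$$
Together with (3.2), this proves (3.5).

Next, put $H_k=\|v_k-v^*\|^2+b_k^2\|u_k-u^*\|^2$. By (A2), $f(\tilde z_k,z^*)\leqslant0$. Hence (3.3) with $y=z^*$ gives
$$H_k+\tfrac12\|\tilde v_k-v_{k-1}\|^2+\tfrac12\|v_k-\tilde v_k\|^2\leqslant H_{k-1}+(b_k^2-b_{k-1}^2)_+D^2.$$
The positive increments of $b_k^2$ sum to at most $1$, and $H_0\leqslant R^2$. So the left side is at most $2R^2$.

It follows that $\|v_k-v^*\|\leqslant\sqrt2R$, and that $\|\tilde z_k-z_{k-1}\|$ and $\|z_k-\tilde z_k\|$ are at most $3R$. In particular $\|e_k''\|\leqslant R$. Finally, adding the inequalities of Lemma 2.1 for $v_k$ and $\tilde v_k$ and using (A3), we get $\|v_k-\tilde v_k\|\leqslant\frac13b_k\|\tilde z_k-z_{k-1}\|\leqslant b_kR$. Thus $\|g_k\|\leqslant b_kD+\frac13b_kR$. □

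From (A2) and (3.4) we obtain, for every $s\in V$,
$$\Phi(u_k,s)+\langle h_k,s-v_k\rangle\leqslant\Phi(z_k)\leqslant d(v_k)+D\|g_k\|. \tag{3.7}$$

The next lemma describes the first half of the run. For $0\leqslant k\leqslant M$ and $s\in V$, put
$$\nu_k=t_{k+1}b_kD^2,\qquad\sigma_k=\frac{t_{k+1}}{(1-t_{k+1})b_k},$$
$$\psi_k(s)=\inf_{u\in U}\Big\{\Phi(u,s)-\tfrac12t_{k+1}b_k\|u_k-u\|^2\Big\}-\nu_k,\qquad G_k(s)=\psi_k(s)-\tfrac12\sigma_k\|v_k-s\|^2.$$
The function $\psi_k$ is concave and upper semicontinuous. The sequence $\sigma_k$ is increasing, and $\sigma_{k-1}=t_k/b_k$ for $1\leqslant k\leqslant M$. Also,
$$d-\tfrac32\nu_k\leqslant\psi_k\leqslant d,\qquad G_0(v^*)\geqslant\Phi^*-\tfrac32t_1R^2. \tag{3.8}$$

**Lemma 3.2.** *Let $1\leqslant k\leqslant M$, $s\in V$ and $s'=(1-t_k)s+t_k\tilde v_k$. Put*
$$X=\|v_{k-1}-s\|^2+\|\tilde v_k-s\|^2+\|v_k-s\|^2.$$
*Then*
$$G_k(s')\geqslant G_{k-1}(s)+\frac{t_k}{45}\,(\nu_{k-1}+\sigma_{k-1}X).$$

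*Proof.* Write $t=t_k$, $b=b_k$ and
$$\Sigma=\|v_k-s\|^2+\tfrac12\|v_k-\tilde v_k\|^2+\tfrac12\|\tilde v_k-v_{k-1}\|^2.$$
For $u\in U$, condition (A2) and (3.3) with $y=(u,s)$ give
$$\Phi(u,\tilde v_k)\geqslant\Phi(\tilde u_k,s)+\frac b2\big(\|u_k-u\|^2-\|u_{k-1}-u\|^2\big)+\frac{\Sigma-\|v_{k-1}-s\|^2}{2b}.$$
Use the concavity of $\Phi(u,\cdot)$ and $b=(1-t)b_{k-1}$ to obtain
$$\begin{aligned}\Phi(u,s')-\frac{tb}2\|u_k-u\|^2\geqslant{}&(1-t)\Big[\Phi(u,s)-\frac{tb_{k-1}}2\|u_{k-1}-u\|^2\Big]+t\,\Phi(\tilde u_k,s)\\&+\frac{\sigma_{k-1}}2\big(\Sigma-\|v_{k-1}-s\|^2\big).\end{aligned}$$
Both the square bracket and $\Phi(\tilde u_k,s)$ are at least $\psi_{k-1}(s)+\nu_{k-1}$. Taking the infimum over $u$, we get
$$\psi_k(s')+\nu_k+\tfrac12(t_{k+1}-t)bD^2\geqslant G_{k-1}(s)+\nu_{k-1}+\tfrac12\sigma_{k-1}\Sigma.$$

Condition (3.1) gives
$$\nu_k+\tfrac12(t_{k+1}-t)bD^2\leqslant(1-t/2)\nu_{k-1},\qquad\sigma_k\leqslant(1+1.24\,t)\sigma_{k-1}.$$
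By the Cauchy–Schwarz inequality,
$$\|v_k-s'\|^2\leqslant\big((1-t)^2+2t^2\big)\Sigma\leqslant(1-1.7\,t)\Sigma.$$
Therefore $G_k(s')\geqslant G_{k-1}(s)+\frac t2\nu_{k-1}+\frac t5\sigma_{k-1}\Sigma$. The three terms of $X$ are at most $5\Sigma$, $3\Sigma$ and $\Sigma$, which finishes the proof. □

For the second half of the run, that is, for $M<k\leqslant N$, put
$$\omega_k=(b_k/b_{k-1})^{1/2}=(1-t_{N+1-k})^{-1/2},\qquad\tau_k=2(\omega_k-1),$$
and let $\omega_M=\omega_{M+1}$. The sequence $\omega_k$ is non-increasing, and
$$1<\omega_k<1.06,\qquad t_{N+1-k}\leqslant\tau_k\leqslant\frac{t_{N+1-k}}{1-t_{N+1-k}}\leqslant\tfrac{10}9t_{N+1-k}.$$
For $M\leqslant k\leqslant N$ define
$$W_k=b_k^{-1}\|g_k\|^2+\omega_kb_k\|h_k\|^2.$$
Since $b_N=1$, (3.4) gives $\operatorname{res}(z_N)^2\leqslant W_N$.

**Lemma 3.3.** *For $M<k\leqslant N$,*
$$W_k\leqslant\big(1+\tfrac12\tau_k^2\big)W_{k-1}+\tau_k\big(\Phi(z_k)-\Phi(z_{k-1})\big), \tag{3.9}$$
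$$\|v_k-v_{k-1}\|\leqslant2\sqrt{b_kW_{k-1}}. \tag{3.10}$$

*Proof.* Consider one player $i\in\{1,2\}$, with stepsize $\varsigma$ at iteration $k$. Let $\xi_-,\tilde\xi,\xi_+$ be its components of $z_{k-1},\tilde z_k,z_k$. Let $r_-,r_+$ be its vectors in (3.4) at the indices $k-1$ and $k$, and let $e$ be its error term at index $k$. Put
$$A=\frac{\xi_--\tilde\xi}{\sqrt\varsigma},\qquad B=\frac{\xi_--\xi_+}{\sqrt\varsigma},\qquad P_\pm=\sqrt\varsigma\,r_\pm,$$
so that $P_+=B+\sqrt\varsigma\,e$.

By (3.4), $f_i(z_{k-1},\tilde\xi)\geqslant-\langle P_-,A\rangle$. Apply Lemma 2.1 to $\tilde\xi$, first with $y=\xi_-$ and then with $y=\xi_+$. This gives
$$\|A\|\leqslant\|P_-\|,\qquad f_i(z_{k-1},\xi_+)\geqslant-\langle P_-,A\rangle+\langle A,A-B\rangle. \tag{3.11}$$
Again by (3.4),
$$2f_i(z_k,\xi_-)\geqslant2\langle P_+,B\rangle=\|P_+\|^2+\|B\|^2-\varsigma\|e\|^2.$$
For $w>0$ we have $2w\langle P_-,A\rangle\leqslant w^2\|P_-\|^2+\|A\|^2$. Hence
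$$\begin{aligned}2wf_i&(z_{k-1},\xi_+)+2f_i(z_k,\xi_-)\\&\geqslant\|P_+\|^2-w^2\|P_-\|^2+\|A-B\|^2+2(w-1)\langle A,A-B\rangle-\varsigma\|e\|^2\\&\geqslant\|P_+\|^2-\big(w^2+2(w-1)^2\big)\|P_-\|^2+\tfrac12\|A-B\|^2-\varsigma\|e\|^2.\end{aligned}$$

Write $\omega=\omega_k$. Take this inequality for player 1 with $w=\omega$, and add $\omega$ times the inequality for player 2 with $w=1/\omega$. By (A2), half of the left side is at most
$$\begin{aligned}&\omega[\Phi(u_k,v_{k-1})-\Phi(z_{k-1})]+[\Phi(u_{k-1},v_k)-\Phi(z_k)]\\&\quad+[\Phi(z_{k-1})-\Phi(u_{k-1},v_k)]+\omega[\Phi(z_k)-\Phi(u_k,v_{k-1})]=(\omega-1)\big(\Phi(z_k)-\Phi(z_{k-1})\big).\end{aligned}$$
Since $b_k=\omega^2b_{k-1}$ and $\omega\leqslant\omega_{k-1}$, (3.5) shows that the right side is at least
$$W_k-\big(1+2(\omega-1)^2\big)W_{k-1}+\big(\tfrac12-\tfrac29\omega\big)\|z_k-\tilde z_k\|_k^2.$$
The last term is nonnegative, which proves (3.9).

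The first inequality in (3.11) gives $\|\tilde z_k-z_{k-1}\|_k^2\leqslant\omega W_{k-1}$. Inequality (3.3) with $y=\tilde z_k$ gives $3\|z_k-\tilde z_k\|_k^2\leqslant\|\tilde z_k-z_{k-1}\|_k^2$. These two estimates imply (3.10). □

### 3.1. A geometric schedule

We first take $t_k$ constant. This gives explicit constants, and the largest stepsize is of order $\lambda K^2$, with $K$ as below.

**Theorem 3.1.** *Let* (A1)–(A4) *hold and let $K\geqslant10$ be an integer. Take $M=2K+\lceil2K\ln K\rceil$ and $t_k=1/K$ for all $k$. Then Algorithm* 3.1 *satisfies*
$$\operatorname{res}(z_N)\leqslant\frac{30LR}K\leqslant\frac{180\,LR\ln N}N.$$

*Proof.* Put $t=1/K$, $\eta=R^2/K^2$ and $\phi_k=\Phi(z_k)-\Phi^*$. The numbers $\tau_k$ have a common value $\tau\leqslant1/(K-1)$. For $M\leqslant k\leqslant M+2K$ we have $b_k\leqslant(1-t)^{M-2K}\leqslant K^{-2}$. Thus, by (3.6) and (3.7),
$$b_kR^2\leqslant\eta,\qquad b_k^{-1}\|g_k\|^2\leqslant\tfrac{16}9\eta,\qquad\phi_k\leqslant D\|g_k\|\leqslant\tfrac43\eta. \tag{3.12}$$

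*The payoff is nearly optimal at some index.* Apply Lemma 3.2 for $k=1,\dots,M$, starting from $v^*$. By (3.8), we obtain $s\in V$ with $G_M(s)\geqslant\Phi^*-\frac32K\eta$. Put $Q_k=\|v_k-s\|^2/(2b_{k+1})$. Since $\sigma_M\geqslant t/b_{M+1}$,
$$d(s)-\Phi^*\geqslant tQ_M-\tfrac32K\eta.$$
For $M<k\leqslant M+K$, the definition of $h_k$, (3.6) and Young's inequality give
$$\langle h_k,s-v_k\rangle\geqslant\frac{\|v_k-s\|^2-\|v_{k-1}-s\|^2}{2b_k}-\frac{t\|v_k-s\|^2}{2b_k}-\frac{b_kR^2}{2t}\geqslant Q_k-Q_{k-1}-\tfrac12K\eta.$$
By (3.7), $\phi_k\geqslant tQ_M+Q_k-Q_{k-1}-2K\eta$. Summing over these $K$ indices, we find $j\in(M,M+K]$ with $\phi_j\geqslant-2K\eta$.

*The weighted residual is small at some index.* Insert the value $\Phi(u_k,v_{k-1})$ between $\Phi(z_k)$ and $\Phi(z_{k-1})$. For $j<k\leqslant j+K$, (A2), (3.4) and (3.12) give
$$\phi_k-\phi_{k-1}\geqslant\langle h_k,v_{k-1}-v_k\rangle-D\|g_{k-1}\|\geqslant\tfrac12b_k\|h_k\|^2-2\eta.$$
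Hence $\phi_k\geqslant-4K\eta$ on this range. Summing over the range gives
$$\tfrac12\sum_{k=j+1}^{j+K}b_k\|h_k\|^2\leqslant\big(4K+\tfrac43\big)\eta.$$
So some $i\in(j,j+K]$ satisfies $b_i\|h_i\|^2\leqslant8.4\,\eta$, and then $W_i\leqslant11\eta$.

*It remains small until the end.* Put $E_k=W_k-\tau\phi_k+\frac12\tau^2D^2$. By (3.7) and $b_k\leqslant1$,
$$\tau\phi_k\leqslant\tau D\|g_k\|\leqslant\tfrac12W_k+\tfrac12\tau^2D^2.$$
Thus $W_k\leqslant2E_k$, and (3.9) gives $E_k\leqslant(1+\tau^2)E_{k-1}$. We have $E_i\leqslant17\eta$ and $M\tau^2\leqslant M/(K-1)^2\leqslant1$. Therefore $W_N\leqslant34e\eta\leqslant100\eta$.

Undoing the normalization proves the first bound. The second follows from $K\leqslant N\leqslant6K\ln K$. □

### 3.2. The optimal rate

To remove the logarithm, we pass more quickly through the range where $b_k$ is small. This requires showing that the first half ends near an approximate stationary point of $d$ at every scale.

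For $0\leqslant k\leqslant M$, let $s_k$ be the maximizer of $G_k$ on $V$, and put $\gamma_k=G_k(s_k)$ and $\Gamma_k=\gamma_M-\gamma_k$. Below, $c$ denotes an absolute constant whose value may change from line to line.

**Lemma 3.4.** *There is an absolute constant $\theta\in(0,1]$ with the following properties.*

(i) *For $0\leqslant k<M$, we have $\sigma_k\|s_M-s_k\|^2\leqslant c\,\Gamma_k$ and $0\leqslant\Gamma_k\leqslant\frac32t_1R^2b_k^\theta$.*

(ii) *For every $x\in[8b_M,1]$ there is $j\in\{1,\dots,M\}$ with $b_j\geqslant x/8$ and*
$$d(v)\leqslant\gamma_M+c\,t_1R^2x^\theta+c\,\frac{t_j}x\|v-s_M\|^2\qquad\forall\,v\in V.$$

*Proof.* Put $Z_k=\nu_k+\sigma_k\|v_k-s_k\|^2$. Lemma 3.2 with $s=s_k$ gives
$$\Gamma_k-\Gamma_{k+1}\geqslant t_{k+1}Z_k/45. \tag{3.13}$$
In particular $\Gamma_k\geqslant0$.

Fix $k<M$. Put $s^k=s_k$ and $s^i=(1-t_i)s^{i-1}+t_i\tilde v_i$ for $k<i\leqslant M$. Summing Lemma 3.2 along this sequence, we get
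$$\frac1{45}\sum_{i=k+1}^M\frac{\|s^i-s^{i-1}\|^2}{b_i}+\gamma_M-G_M(s^M)\leqslant\Gamma_k.$$
Since $t_i$ is non-decreasing, $\sum_{i=k+1}^Mb_i\leqslant b_{k+1}/t_{k+1}=1/\sigma_k$. The Cauchy–Schwarz inequality gives $\sigma_k\|s^M-s_k\|^2\leqslant45\Gamma_k$. Lemma 2.1 gives $\sigma_M\|s^M-s_M\|^2\leqslant2\Gamma_k$. As $\sigma_k\leqslant\sigma_M$, the first claim of (i) follows.

By (3.8) and Lemma 2.1, for every $v\in V$,
$$\begin{aligned}d(v)&\leqslant\gamma_k+\tfrac32\nu_k+\tfrac12\sigma_k\big(\|v-v_k\|^2-\|v-s_k\|^2\big)\\&\leqslant\gamma_k+\tfrac32Z_k+\big(Z_k\,\sigma_k\|v-s_k\|^2\big)^{1/2}.\end{aligned} \tag{3.14}$$
Take $v=s_M$ and use $d(s_M)\geqslant\gamma_M$. We get $\Gamma_k\leqslant\frac32Z_k+(cZ_k\Gamma_k)^{1/2}$, and hence $\Gamma_k\leqslant cZ_k$. Now (3.13) gives, with an absolute $\theta\in(0,1/2]$,
$$\Gamma_{k+1}\leqslant(1-2\theta t_{k+1})\Gamma_k\leqslant(1-t_{k+1})^\theta\,\Gamma_k.$$
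Since $\Gamma_0\leqslant\frac32t_1R^2$ by (3.8), this completes the proof of (i).

For (ii), note that (3.14), (i) and $\Gamma_k\leqslant cZ_k$ imply
$$d(v)\leqslant\gamma_M+cZ_k+c\,\sigma_k\|v-s_M\|^2. \tag{3.15}$$
Let $k_1$ be the first index with $b_{k_1}\leqslant x$, and let $k_2\leqslant M$ be the last index with $b_{k_2}\geqslant x/8$. Then $b_{k_1}\geqslant0.9x$ and $b_{k_2}\leqslant x/7.2$, so
$$\sum_{k_1<j\leqslant k_2}t_j\geqslant1-b_{k_2}/b_{k_1}\geqslant\tfrac12.$$
Summing (3.13) over this range, we find $j\in(k_1,k_2]$ with $Z_{j-1}\leqslant90\,\Gamma_{k_1}\leqslant c\,t_1R^2x^\theta$. Apply (3.15) with $k=j-1$, noting that $\sigma_{j-1}\leqslant8t_j/x$. □

**Theorem 3.2.** *Let* (A1)–(A4) *hold. Fix $p\geqslant\max\{20,4/\theta\}$, where $\theta$ is the absolute constant of Lemma* 3.4. *For any even $N=2M\geqslant2$, take*
$$t_k=\frac p{M-k+10p^2},\qquad1\leqslant k\leqslant M+1.$$
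*Then Algorithm* 3.1 *satisfies*
$$\operatorname{res}(z_N)\leqslant c_p\,\frac{LR}N,$$
*where $c_p$ depends only on $p$.*

*Proof.* We have $t_k/t_{k+1}=1-t_k/p\geqslant(1-t_k)^{1/p}$. Hence (3.1) holds, and
$$t_1\leqslant\frac pM,\qquad t_M=\frac1{10p},\qquad t_{k+1}\leqslant t_1b_k^{-1/p}\ \ (0\leqslant k\leqslant M),\qquad\frac12\sum_{k=M+1}^N\tau_k^2\leqslant\frac1{10}. \tag{3.16}$$
Put $\eta=R^2/M^2$. The constant $c_p$ may change from line to line.

*Estimates at the midpoint.* By (3.16), $b_{M-1}\leqslant\min\{1,10p^2/M\}^p$. Since $\theta p\geqslant2$, Lemma 3.4 (i) gives $\Gamma_{M-1}\leqslant c_p\eta$. Likewise $b_MR^2\leqslant c_p\eta$.

Lemma 3.2 with $k=M$ and $s=s_{M-1}$ now yields
$$\|v_{M-1}-s_{M-1}\|^2+\|v_M-s_{M-1}\|^2\leqslant c_pb_M\eta.$$
Together with (3.6) and Lemma 3.4 (i), this gives
$$W_M\leqslant c_p\eta,\qquad\|v_M-s_M\|^2\leqslant c_pb_M\eta. \tag{3.17}$$
Put $\phi_k=\Phi(z_k)-\gamma_M$. Use (3.7) with $s=s_{M-1}$ and $d(s_{M-1})\geqslant\gamma_{M-1}$ to get
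$$\phi_M\geqslant-\Gamma_{M-1}-\|h_M\|\,\|v_M-s_{M-1}\|\geqslant-c_p\eta. \tag{3.18}$$

*The payoff in the second half.* Let $\overline W$ be the largest of the numbers $W_M,\dots,W_N$ and $\|v_M-s_M\|^2/b_M$. We claim that, for every $\Lambda\geqslant8$ and $M<k\leqslant N$,
$$\tau_k\phi_k\leqslant c\,b_k^{\theta/4}\big(\overline W/\Lambda+\Lambda t_1^2R^2\big). \tag{3.19}$$

Write $t=t_{N+1-k}$. Then $\tau_k\leqslant2t\leqslant2t_1b_k^{-1/p}$ by (3.16). For $M\leqslant i\leqslant k$ we have $b_i\leqslant(1-t)^{k-i}b_k$. So (3.10) gives
$$\|v_k-s_M\|\leqslant2\,\overline W^{1/2}\sum_{i=M}^k\sqrt{b_i}\leqslant\frac4t\big(b_k\overline W\big)^{1/2}. \tag{3.20}$$
By (3.7), $\phi_k\leqslant d(v_k)-\gamma_M+R(b_k\overline W)^{1/2}$. For the last term, $1/p\leqslant1/4$ gives
$$\tau_kR\big(b_k\overline W\big)^{1/2}\leqslant b_k^{1/4}\big(\overline W/\Lambda+\Lambda t_1^2R^2\big).$$
To estimate $d(v_k)-\gamma_M$, put $x=\Lambda\sqrt{b_k}$ and distinguish two cases.

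Suppose that $x\leqslant1$. Since $x\geqslant8b_M$, Lemma 3.4 (ii) applies. Its index $j$ satisfies $b_j\geqslant b_k=b_{N-k}$, so $t_j\leqslant t$. Using (3.20), we obtain
$$\tau_k\big(d(v_k)-\gamma_M\big)\leqslant c\,\Lambda t_1^2R^2b_k^{\theta/2-1/p}+c\,b_k^{1/2}\,\overline W/\Lambda.$$

Suppose that $x>1$. Then $b_k^{-1/2}<\Lambda$, and $d(v_k)-\gamma_M\leqslant\Phi^*-\gamma_0\leqslant\frac32t_1R^2$. Hence
$$\tau_k\big(d(v_k)-\gamma_M\big)\leqslant3t_1^2R^2b_k^{-1/p}\leqslant3\Lambda t_1^2R^2b_k^{\theta/4}.$$
Since $1/p\leqslant\theta/4$, (3.19) follows in both cases.

*Summation.* Sum (3.9) from $M+1$ to $n\leqslant N$, use (3.16), and sum the payoff terms by parts. This gives
$$W_n\leqslant W_M+\frac{\overline W}{10}-\tau_{M+1}\phi_M+\tau_n\phi_n+\sum_{k=M+1}^{n-1}\Big(1-\frac{\tau_{k+1}}{\tau_k}\Big)\tau_k\phi_k. \tag{3.21}$$
The function $t\mapsto2((1-t)^{-1/2}-1)$ has derivative between $1$ and $2$ on $[0,1/10]$. Therefore
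$$0\leqslant1-\frac{\tau_{k+1}}{\tau_k}\leqslant2\Big(1-\frac{t_{N-k}}{t_{N+1-k}}\Big)=\frac{2t_{N-k}}p\leqslant t_{N-k}.$$
From $b_k=(1-t_{N-k})b_{k+1}$ we get
$$t_{N-k}\,b_k^{\theta/4}\leqslant\frac4\theta\big(b_{k+1}^{\theta/4}-b_k^{\theta/4}\big).$$
The right side telescopes to at most $4/\theta$. Inserting (3.17)–(3.19) into (3.21) and maximizing over $n$, we arrive at
$$\overline W\leqslant c_p\eta+\frac{\overline W}{10}+c\Big(\frac{\overline W}\Lambda+\Lambda t_1^2R^2\Big).$$
Choose the absolute constant $\Lambda\geqslant8$ so that $c/\Lambda\leqslant1/2$. Since $t_1\leqslant p/M$, we conclude that $W_N\leqslant\overline W\leqslant c_p\eta$. Undoing the normalization proves the theorem. □

*Remark 3.2.* We have not optimized $p$ or $c_p$. The largest stepsize in Theorem 3.2 grows like $N^p$, so Theorem 3.1 is the more practical statement. Both theorems bound the residual only at the prescribed index $N$.

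## 4. Application to variational inequalities

Consider the problem of finding $z^*\in C$ such that
$$\langle F(z^*),z-z^*\rangle\geqslant0\quad\forall\,z\in C,\qquad F=(\nabla_u\Phi,-\nabla_v\Phi). \tag{4.1}$$
We impose the following conditions.

**(B1)** $\Phi(u,v)=\langle u,a(v)\rangle+a_0(v)$, where $a$ and $a_0$ are differentiable on a neighbourhood of $V$, and $\Phi(u,\cdot)$ is concave on $V$ for every $u\in U$.

**(B2)** $F$ is $L$-Lipschitz on $C$.

**(B3)** $\operatorname{diam}U\leqslant D<\infty$, and (4.1) has a solution.

These conditions cover bilinear games over convex sets, one of which is bounded. With $U$ a simplex, they also cover the minimization of the maximum of finitely many convex Lipschitz functions with Lipschitz gradients.

**Algorithm 4.1.**

*Step 0.* Choose $z_0$, $N$, $\alpha_k$ and $\beta_k$ as in Algorithm 3.1. Put $S_k(u,v)=(\alpha_ku,\beta_kv)$ and $k=1$.

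*Step 1.* Compute $\tilde z_k=P_C\big(z_{k-1}-S_kF(z_{k-1})\big)$.

*Step 2.* Compute $z_k=P_C\big(z_{k-1}-S_kF(\tilde z_k)\big)$. If $k=N$, output $z_N$. Otherwise increase $k$ by one and go to Step 1.

This is Korpelevich's method with one stepsize for each player.

**Theorem 4.1.** *Let* (B1)–(B3) *hold. With the schedule of Theorem* 3.2, *Algorithm* 4.1 *satisfies*
$$\operatorname{dist}\big(0,F(z_N)+N_C(z_N)\big)\leqslant c_pLR/N,$$
*where $N_C$ is the normal cone. With the schedule of Theorem* 3.1, *the bound is $180\,LR\ln N/N$.*

*Proof.* Put $f_1(z,u')=\langle a(v),u'-u\rangle$ and $f_2(z,v')=-\langle\nabla_v\Phi(z),v'-v\rangle$, so that $f(z,z')=\langle F(z),z'-z\rangle$. Conditions (A1) and (A2) follow from (B1). Condition (B2) gives $\|a(v)-a(\bar v)\|\leqslant L\|v-\bar v\|$ and $\|\nabla_v\Phi(z)-\nabla_v\Phi(\bar z)\|\leqslant L\|z-\bar z\|$, hence (A3). Condition (A4) is (B3). The proximal steps are the stated projections, and $\operatorname{res}(z)=\operatorname{dist}(0,F(z)+N_C(z))$. Apply Theorems 3.1 and 3.2. □

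*Remark 4.1.* Ouyang and Xu [11] proved that every deterministic first-order method has a worst-case duality gap of order at least $1/N$ after $N$ oracle calls. Their examples have a bilinear coupling and a quadratic term in one variable, on Euclidean balls whose dimension grows with $N$. Such problems satisfy (B1)–(B3). By Remark 2.1, the order in Theorems 3.2 and 4.1 cannot be improved.

## 5. Examples

The first example illustrates the theorems with $V$ unbounded. The second shows why we need both a bounded set and two stepsizes.

**Problem 5.1.** Minimize $\chi(u)$ over a bounded closed convex set $U$, subject to $q(u)\leqslant0$. Here $\chi$ is convex and lower semicontinuous, and $q\colon U\to\mathbb R^m$ is $L$-Lipschitz with convex components. Suppose that a solution $u^*$ with a Lagrange multiplier $v^*$ exists.

The bifunction (1.2) of $\Phi(u,v)=\chi(u)+\langle v,q(u)\rangle$ on $U\times\mathbb R^m_+$ satisfies (A1)–(A4). Test Definition 2.2 at $z=z_N$ with $y=(u_N,v_N+q(u_N)_+)$ and with $y=(u^*,0)$. Using (3.6), we obtain
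$$\|q(u_N)_+\|\leqslant\operatorname{res}(z_N),\qquad\chi(u_N)-\chi(u^*)\leqslant\big(3R+\|v^*\|\big)\operatorname{res}(z_N).$$
With the schedule of Theorem 3.2, both the infeasibility and the excess cost of the last iterate are $O(1/N)$.

**Problem 5.2.** Let $N\geqslant2$ and $\Phi(u,v)=Luv/\sqrt N$ on $\mathbb R^2$. The solution is $0$, and $F$ is $L$-Lipschitz.

**Proposition 5.1.** *Run Steps* 1 *and* 2 *of Algorithm* 4.1 *on Problem* 5.2, *with any predetermined positive stepsizes satisfying $\alpha_k\beta_k\leqslant1/L^2$. Suppose that either*

(a) *$C=\mathbb R^2$, or*

(b) *$C=[-2,2]^2$ and $\alpha_k=\beta_k$ for all $k$.*

*Then some starting point with $\|z_0\|=1$ gives $\operatorname{res}(z_N)\geqslant L/(2\sqrt N)$.*

*Proof.* Put $\mu_k=\alpha_k\beta_kL^2/N\leqslant1/N$. The matrix $S_kF$ has square $-\mu_kI$. As long as no constraint is active, iteration $k$ is therefore the linear map $(1-\mu_k)I-S_kF$. Its determinant is $1-\mu_k+\mu_k^2\in[1-1/N,1]$.

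In case (b) this map is a rotation multiplied by a factor at most $1$. Thus $\|z_k\|\leqslant1$ and $\|\tilde z_k\|<2$, so no constraint becomes active.

In both cases the product of the $N$ maps has determinant at least $(1-1/N)^N\geqslant1/4$. Hence some unit vector $z_0$ gives $\|z_N\|\geqslant1/2$. Finally, $\operatorname{res}(z_N)=L\|z_N\|/\sqrt N$. □

The bound on $\alpha_k\beta_k$ matters here, since longer steps do accelerate unconstrained biaffine problems [17].

## 6. Conclusions

For convex-concave equilibrium problems with a Lipschitz-type bifunction and one bounded strategy set, a choice of stepsizes suffices to give the last extragradient iterate the optimal order $1/N$. The product of the two stepsizes never leaves the usual stable range, and only their ratio varies.

The proof uses the payoff $\Phi$ in an essential way and does not cover general monotone or pseudomonotone bifunctions. Nor does it cover explicit gradient steps in $u$ when $\Phi$ is curved in $u$. It remains open whether the same acceleration holds for (1.4) with a constant weight $\delta_n$, or with a self-adaptive estimate of $L$ as in [18].
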